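\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\popcount}{\mathtt{popcnt}}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Square-root Threshold for Operator Applications in
  Round-optimal, Commutative All-reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The all-reduce operation gives each of $p$ processors the sum of all
  $p$ inputs under an associative and commutative operator $\oplus$.
  With one-ported send-receive communication, it takes
  $q=\ceil{\log_2 p}$ rounds. For $p=2^q$, each processor applies
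  $\oplus$ only $q$ times. For general $p$, the known $q$-round
  algorithms need about $\frac{3}{2}q$ applications for typical $p$,
  and up to $2q-2$, depending on the number of bits set in $p$. We ask
  when these extra applications are necessary, assuming that a message
  holds one partial result and that $\oplus$ is a black box.

  The answer depends on the gap $g=2^q-p$. If $g\geq\sqrt{6q^3 2^q}$,
  which holds for all but a vanishing fraction of processor counts, we
  give a $q$-round algorithm with at most $q$ applications per
  processor. If $1\leq g<\frac{1}{2}\sqrt{2^q}$, no such algorithm
  exists: Some processor needs at least $2\tau>q$ applications, where
  $\tau$ is the number of leading ones of $p-1$. The threshold is thus
  at $g=\sqrt{p}$, up to a factor $O(\log^{3/2}p)$. A second, simple
  algorithm meets the lower bound when $g$ is a power of two, so that
  the optimum for $p=2^q-2^j$ with $0\leq j<q/2-1$ is exactly
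  $2(q-j-1)$.
\end{abstract}

\section{Introduction}

In the all-reduce operation, each processor $r$, $0\leq r<p$, starts
with a vector $V_r$, and all processors must end with
\begin{align*}
  W &= \oplus_{i=0}^{p-1}V_i \quad .
\end{align*}
The operation is also known as global combine or census, and is part
of MPI as \textsf{MPI\_Allreduce}~\cite{MPI}. If a processor can send
one message and receive one message per round, $q=\ceil{\log_2 p}$
rounds are needed. For short vectors, one wants to meet this bound.
Long vectors are better split into blocks and handled in more
rounds~\cite{Traff24}, and we do not consider them.

For $p=2^q$, the hypercube algorithm takes $q$ rounds with $q$
applications of $\oplus$ per processor. Other processor counts are
often folded onto the next smaller power of two, which gives $q+1$
rounds; see~\cite{RabenseifnerTraff04} for this and for refinements.
Bar-Noy, Kipnis and Schieber~\cite{BarNoyKipnisSchieber93} showed that
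$q$ rounds suffice for every $p$ when $\oplus$ is commutative. Their
algorithm keeps two partial results per processor and applies $\oplus$
up to twice per round. Related algorithms are found
in~\cite{BruckHo93,DingJinYingYuanYin23,KolmakovZhang20}.

Tr\"aff~\cite{Traff26} recently studied the number of applications as
a cost in its own right, for the exclusive scan, and gave two
$q$-round algorithms. His \emph{best-doubling} algorithm uses at most
$q+q'-2$ applications, where $q'=\ceil{q-\log_2(2^q-p+1)}$. His
\emph{roughly halving} algorithm uses about $q+\popcount(p-1)$, where
$\popcount$ is the number of bits set. It inherits this term from the
all-reduce algorithm on which it is based. For all-reduce itself, the
same counting gives $q+\popcount(p)-2$ applications when $p$ is not a
power of two (Section~\ref{sec:circulant}). We know of no better
general bound, and of no earlier lower bound above $q$. This raises a
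question that does not seem to have been asked: \emph{For which $p$
  can all-reduce be done at the cost of the hypercube algorithm, that
  is, in $q$ rounds with $q$ applications per processor?}

We use the following model. An algorithm is a fixed schedule that
depends only on $p\geq 2$. In each round, a processor may send one
vector that it holds and receive one vector. Vectors are not split or
concatenated. Before and after each round, a processor may apply
$\oplus$ to any pairs of vectors that it holds. The algorithm must be
correct for every associative and commutative $\oplus$, so it cannot
rely on inverses or on idempotence. Let $a(p)$ be the minimum, over
all $q$-round algorithms, of the largest number of applications by any
one processor. We write
\begin{align*}
  g &= 2^q-p, & e &= \ceil{\log_2(g+1)}, & \tau &= q-e \quad .
\end{align*}
Here $e$ is the number of binary digits of the gap $g$, and $\tau$ is
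the number of leading ones of $p-1$. The parameter $q'$ of the
best-doubling scan is $\tau$ or $\tau+1$.

It turns out that the answer is governed by this parameter, and not by
the popcount. We prove the following.
\begin{itemize}
\item If $g\geq\sqrt{6q^3 2^q}$, then $a(p)\leq q$
  (Proposition~\ref{prop:main}). This covers all but a fraction
  $O(q^{3/2}2^{-q/2})$ of the $p$ with a given $q$.
\item If $g\geq 1$ and $2\tau>q$, then $a(p)\geq 2\tau$
  (Proposition~\ref{prop:lower}). In particular, $a(p)>q$ for
  $1\leq g<\frac{1}{2}\sqrt{2^q}$. The communication pattern may be
  arbitrary.
\item If $2^\nu$ divides $p$, then $a(p)\leq\max\{q,2(q-\nu-1)\}$
  (Proposition~\ref{prop:lanes}). Hence $a(2^q-2^j)=2(q-j-1)$ for
  $0\leq j<q/2-1$.
\end{itemize}
For instance, $a(1024)=10$ but $a(1023)=18$. A simple count also gives
$a(p)\geq q$ for $g<2^q/(q+1)$, so the first bound is exact in that
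part of its range.

Two gaps remain. The threshold is located only up to a factor
$O(q^{3/2})$, and below it we determine $a(p)$ exactly only when $g$
is a power of two. The algorithm of Proposition~\ref{prop:main}
applies only from $q=17$ on, and we report no experiments.

\section{All-reduce Algorithms from Circulant Graphs}
\label{sec:circulant}

We first recall three known procedures. In the \emph{hypercube}
procedure on $2^d$ processors, processors whose local numbers differ
exactly in bit $k-1$ exchange and combine their partial results in
round $k=1,\ldots,d$. All obtain the total, with $d$ applications
each. We allow a processor to start with no value, written $\bot$.
Combining with $\bot$ is not an application, and $\bot$ need not be
sent, since the schedule determines where it occurs.

The other two procedures run on a cycle of $n$ processors with values
$U_0,\ldots,U_{n-1}$, indices taken modulo $n$. A \emph{window} of
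length $\ell\leq n$ is a sum of $\ell$ cyclically consecutive values.
In \emph{straight doubling}, processor $r$ adds in round $k$ the
partial result of processor $r+2^{k-1}$ to its own (the pattern
of~\cite{Bruck97}). After $d$ rounds and $d$ applications, it holds
the window of length $2^d$ that starts at $r$.

The \emph{roughly halving}
procedure~\cite{BarNoyKipnisSchieber93,Traff26} produces windows of
any length $\ell\geq 1$. It maintains
\begin{align*}
  W_r &= \oplus_{i=r-s}^{r-1}U_i \quad ,
\end{align*}
where $s$ is the number formed by the leading binary digits of $\ell$
read so far. A first round in which $r$ sends $U_r$ to $r+1$
establishes this for $s=1$. If the next digit is $0$, processor $r$
sends $W_r$ to $r+s$. If it is $1$, it sends $W_r\oplus U_r$ to
$r+s+1$. The receiver adds the message to its own $W$, and $s$ becomes
$2s$ or $2s+1$. If $\ell$ has $d$ digits, this takes $d$ rounds and
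$d+\popcount(\ell)-2\leq 2d-2$ applications.

With $\ell=p-1$ and one more application, we get an all-reduce with
$q+\popcount(p-1)-1$ applications. For odd $p$, this equals
$q+\popcount(p)-2$. The latter bound extends to every $p$ that is not
a power of two, since each factor of two in $p$ can be handled by a
hypercube round.

We now show that a factor of two in $p$ can be used twice, once at the
start and once at the end. Let $2^j$ divide $p$, with $2j\leq q$, and
put $n=p/2^j$ and $d=q-2j$. Name the processors $(i,c)$ with
$0\leq i<n$ and $0\leq c<2^j$. The processors with the same $c$ form
\emph{lane} $c$, a cycle of length $n$. As $n\leq 2^j2^d$, we can
choose integers $0\leq\ell_c\leq 2^d$ with $\sum_c\ell_c=n$. The
\emph{lane algorithm} has three phases.
\begin{enumerate}
\item For each $i$, the $2^j$ processors $(i,c)$ compute the sum $U_i$
  of their inputs with the hypercube procedure.
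\item Lane $c$ computes all windows of length $\ell_c$ of
  $U_0,\ldots,U_{n-1}$. It uses straight doubling if $\ell_c=2^d$, and
  roughly halving if $0<\ell_c<2^d$. If $\ell_c=0$, we regard $(i,c)$
  as holding the empty window $\bot$ that starts at $i$.
\item For each $i$, a team is formed by taking from each lane $c$ the
  holder of the window that starts at $i+\ell_0+\cdots+\ell_{c-1}$.
  Each team runs the hypercube procedure on its windows.
\end{enumerate}

\begin{proposition}
  \label{prop:lanes}
  If $2^\nu$ divides $p$, then $a(p)\leq\max\{q,2(q-\nu-1)\}$.
\end{proposition}

\begin{proof}
  In each lane, the $n$ starting points correspond one to one to the
  $n$ processors, so the teams partition the processors. The windows
  of a team go around the cycle exactly once, so every processor
  obtains $W$. There are $j+d+j=q$ rounds, and a processor performs at
  most $2j+\max\{d,2d-2\}=\max\{q,2(q-j-1)\}$ applications. Take
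  $j=\min\{\nu,\floor{q/2}\}$, and note that $2(q-j-1)<q$ for
  $j=\floor{q/2}$.
\end{proof}

\section{An All-reduce Algorithm with $q$ Applications}
\label{sec:main}

The lane algorithm needs only $q$ applications when $p$ is divisible
by a power of two of size about $\sqrt{p}$. We now replace
divisibility by the condition that the gap $g$ is somewhat larger than
$\sqrt{p}$. The algorithm again has three phases. The first computes
many copies of sums over small sets of inputs, the second combines
them in hypercubes, and the third runs the first backwards. Reversing
a schedule, and describing a computation of sums by a partition into
rectangles, are standard tools for linear
circuits~\cite{JuknaSergeev13}. The work lies in finding a partition
that fits on $p$ one-ported processors.

Let $P$ be a set of processors. A \emph{doubling schedule} with $t$
rounds on $P$ is a sequence of permutations $\pi_1,\ldots,\pi_t$ of
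$P$ such that all unions in
\begin{align*}
  K_0(r) &= \{r\}, & K_k(r) &= K_{k-1}(r)\cup K_{k-1}(\pi_k(r))
\end{align*}
are disjoint. If $r$ adds in round $k$ the partial result of
$\pi_k(r)$ to its own, it obtains the sum over $K_k(r)$. We then say
that $r$ \emph{holds} $K_k(r)$. A processor can \emph{offer} any one
of the sets $K_0(r),\ldots,K_t(r)$ by saving its sum for later use.
It takes part in all $t$ rounds, whichever set it offers. The schedule
\emph{supplies} a multiset of sets if its members can be offered by
distinct processors.

Now let $P$ be the set of all $p$ processors, let $2t\leq q$, and put
$N=2^{q-2t}$. A \emph{plan} consists of a doubling schedule with $t$
rounds on $P$ and a partition of $P\times P$ into rectangles
$E\times F$, such that
\begin{enumerate}
\item[(P1)] there are at most $p/N$ rectangles;
\item[(P2)] each side of each rectangle is partitioned into at most
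  $N$ sets, called its \emph{pieces};
\item[(P3)] the schedule supplies the multiset of all pieces of the
  first sides $E$, and, by a separate assignment, the multiset of all
  pieces of the second sides $F$.
\end{enumerate}

Given a plan, we form for each rectangle $E\times F$ a \emph{team} of
$N$ processors. It consists of those that offer the pieces of $E$,
filled up with processors that offer no piece of a first side. By (P1)
and (P2), the teams can be chosen disjoint. We form \emph{second
  teams} in the same way from the sides $F$. Finally, we fix a
permutation $\varphi$ of $P$ that maps the second team of each
rectangle onto its team. In the third phase of
Algorithm~\ref{alg:plan}, processor $\varphi(r')$ plays the role of
$r'$.

\begin{algorithm}
  \caption{All-reduce for processor $r$ according to a plan. The input
    is $V$ and the result is $W$. Combining with $\bot$ is not an
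    application of $\oplus$.}
  \label{alg:plan}
  \begin{algorithmic}
    \Procedure{AllReduce}{$V,W,\oplus$}
    \State $W,U\gets V,\bot$
    \For{$k=0,\ldots,t$} \Comment First phase, $t$ rounds
    \If{$k>0$}
    \State $\bidirec{W,\pi_k^{-1}(r)}{T,\pi_k(r)}$
    \State $W\gets W\oplus T$
    \EndIf
    \If{$r$ offers $K_k(r)$ for a first side} $U\gets W$
    \EndIf
    \EndFor
    \If{$r$ is in a team} \Comment Second phase, $q-2t$ rounds
    \State $U\gets$ sum of $U$ over the team, by the hypercube procedure
    \EndIf
    \State $W,r'\gets\bot,\varphi^{-1}(r)$
    \For{$k=t,\ldots,0$} \Comment Third phase, $t$ rounds
    \If{$r'$ offers $K_k(r')$ for a second side} $W\gets W\oplus U$
    \EndIf
    \If{$k>0$}
    \State $\bidirec{W,\varphi(\pi_k(r'))}{T,\varphi(\pi_k^{-1}(r'))}$
    \State $W\gets W\oplus T$
    \EndIf
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

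\begin{lemma}
  \label{lem:plan}
  Given a plan, Algorithm~\ref{alg:plan} performs the all-reduce in
  $q$ rounds with at most $q$ applications by any processor.
\end{lemma}

\begin{proof}
  After the second phase, each member of the team of $E\times F$ has
  the sum over $E$ in $U$. Consider a value that is part of $W$ at
  role $r'$ in iteration $k$ of the third phase, before any
  communication in that iteration. For $k>0$, it stays at $r'$ and is
  also passed to $\pi_k(r')$. By induction on $k$, it ends up exactly
  once at each role in $K_k(r')$, and nowhere else. The sum over $E$
  therefore reaches exactly the roles in $F$, once each. For any role
  $z$, the sides $E$ of the rectangles with $z\in F$ partition $P$, so
  every result is correct.

  The first two phases take at most $t$ and $q-2t$ applications. In
  the third, at most $t+1$ values are combined into an initially empty
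  $W$, which takes at most $t$ applications.
\end{proof}

Put $h=2^t$. A set of $h$ processors running the hypercube procedure
supplies $h$ copies of itself. We call it a \emph{plain block}. The
difficulty is the remainder $p\bmod h$. We absorb each power of two
$w=2^b<h$ in its binary expansion into a \emph{gadget} of $2mh+w$
processors, for an $m$ to be chosen. A gadget has a \emph{reservoir}
$Z$, made of disjoint sets $Z_1,\ldots,Z_m$ of $h$ processors each,
and a \emph{chain} of further processors numbered $0,\ldots,mh+w-1$.
In the chain, we define the intervals
\begin{align*}
  Y_j &= [jh,\,jh+w) && (0\leq j\leq m),\\
  X_j &= [(j-1)h+w,\,jh) && (1\leq j\leq m),\\
  L_j &= Y_{j-1}\cup X_j, \qquad R_j = X_j\cup Y_j && (1\leq j\leq m).
\end{align*}
The chain thus reads $Y_0,X_1,Y_1,\ldots,X_m,Y_m$. The sets $L_j$ and
$R_j$ have size $h$ and are aligned with its left and right end,
respectively. A short set like $Y_j$ has few holders, only one if
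$w=1$. The purpose of the gadget is to allow many partitions, each
with its short pieces in a different place.

\begin{lemma}
  \label{lem:gadget}
  Let $w=2^b<h=2^t$ and $1\leq m\leq h/2-t-1$. There is a doubling
  schedule with $t$ rounds on the gadget that supplies all of the
  following together:
  \begin{enumerate}
  \item[(i)] $m$ copies of each of $L_j$, $R_j$ and $Z_j$, for
    $1\leq j\leq m$;
  \item[(ii)] one copy of $Y_j$, and the pieces of one partition of
    $X_j$ into at most $t$ pieces, for $1\leq j\leq m$;
  \item[(iii)] the pieces of $m$ partitions of $Y_0\cup Y_m\cup Z$,
    each into $m+1$ pieces.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{The schedule.} Cut the chain and each $Z_j$ into \emph{units}
  of $w$ consecutive processors. In rounds $1,\ldots,b$, every unit
  runs the hypercube procedure. In round $b+1$, chain processor $r$
  receives from $(r+w)\bmod(mh+w)$. In the same round, the units of
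  each $Z_j$ are matched in twos, and corresponding processors of
  matched units exchange.

  Every processor now holds a union of two units, which we call a
  \emph{pair}. Each reservoir pair has $2w$ holders. Each pair of
  cyclically consecutive chain units has $w$ holders, the processors
  of its first unit. In particular, the processors of $Y_m$ hold
  $Y_m\cup Y_0$. Put $H=h/(2w)$ and number the chain units from $0$.
  Each $Z_j$ is a disjoint union of $H$ pairs. So is each $L_j$, using
  pairs whose first unit is even, and each $R_j$, using pairs whose
  first unit is odd. This uses every chain pair except $Y_m\cup Y_0$
  exactly once.

  There are $\log_2 H$ rounds left. For each of the sets
  $L_j,R_j,Z_j$, we form $w$ disjoint hypercubes. Each contains one
  holder of each of the $H$ pairs of the set, numbered from left to
  right. After round $t$, each of these sets has $wH=h/2$ holders in
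  its hypercubes.

  The remaining processors are $w$ holders of $I_0=Y_m\cup Y_0$ and
  $w$ holders of each reservoir pair $I_1,\ldots,I_{mH}$. We arrange
  them in $w$ cycles, numbered $0,\ldots,w-1$. Each cycle has length
  $mH+1$, has a holder of $I_i$ at position $i$, and runs straight
  doubling. The processor at position $i$ can then offer either $I_i$
  or the window $I_i\cup\cdots\cup I_{i+H-1}$, indices modulo $mH+1$.

  \emph{The offers for (iii).} For $0\leq u<wH=h/2$, let \emph{track}
  $u$ consist of the processors of cycle $\floor{u/H}$ whose position
  is congruent to $u$ modulo $H$. The tracks are disjoint, and tracks
  $0,\ldots,m+1$ exist. For $1\leq u\leq m$, put $c=u\bmod H$ and
  $y=m-u$. Partition $u$ consists of
  \begin{itemize}
  \item the windows at positions $c+iH$, $0\leq i<y$, and the pair
    $I_{c+yH}$, offered from track $u$;
  \item the windows at positions $c+1+iH$, $y\leq i<m$, offered from
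    track $u+1$.
  \end{itemize}
  All these positions lie in $[0,mH]$. The $m+1$ pieces cover
  $I_c,\ldots,I_{c+mH}$ once each, so they partition
  $Y_0\cup Y_m\cup Z$. Track $u+1$ is used by partition $u$ only at
  positions greater than $yH$. For $u<m$, it is used by partition
  $u+1$ only at positions up to $(H-1)+(y-1)H<yH$. Hence no processor
  makes two offers.

  \emph{The offers for (ii) and (i).} Track $0$ has not been used. Its
  processor at position $0$ lies in $Y_m$ and offers $Y_m$. For
  $1\leq j<m$, chain processor $jh$ offers its unit $Y_j$. The set
  $X_j$ is the disjoint union of the intervals
  \begin{align*}
    [(j-1)h+2^i,\,(j-1)h+2^{i+1}), \qquad b\leq i<t \quad .
  \end{align*}
  Interval $i$ equals $K_i(r)$ for its first processor $r$, which
  offers it. Indeed, for $i=b$ it is the unit of $r$, and for $i>b$ it
  is what $r$ holds after round $i$ in its hypercube for $L_j$.

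  The hypercubes for $L_j$ and $R_j$ consist of processors of the
  interval $L_j$, and at most $t+1$ of those have been used. Thus at
  least $h/2-t-1\geq m$ holders of each of $L_j$ and $R_j$ are still
  free. So are the $h/2$ holders in the hypercubes for $Z_j$.
\end{proof}

It remains to partition $P\times P$. We cut $P$ into bands and peel
off the row and the column of one band at a time. After each step,
what is left of $P$ is partitioned anew, with short pieces that have
not been used before.

\begin{proposition}
  \label{prop:main}
  If $g=2^q-p\geq\sqrt{6q^3 2^q}$, the all-reduce problem is solved in
  $q=\ceil{\log_2 p}$ send-receive rounds with at most $q$
  applications of the associative and commutative operator $\oplus$ by
  any processor.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:plan}, it suffices to construct a plan.

  \emph{Parameters.} Since $g<2^{q-1}$, the hypothesis gives
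  $2^{q-2}>6q^3$, and so $q\geq 17$. Let $t$ be the largest integer
  with $N=2^{q-2t}\geq 3q/2$. Then $32\leq N<6q$, whence $q\geq 2t+5$
  and $N\geq 3t$. Put $h=2^t$ and $x=p/(hN)=hp/2^q$. We have $x>h/2$
  and
  \begin{align*}
    h-x &= \frac{hg}{2^q} = \frac{g}{\sqrt{2^qN}} > q \geq 2t+5 \quad .
  \end{align*}
  In particular $h>2q\geq 34$, so $t\geq 6$. Let
  \begin{align*}
    M &= \floor{p/h}, & n &= \popcount(p\bmod h), &
    m &= \left\lceil\frac{M+n}{2N}\right\rceil \quad .
  \end{align*}
  From $xN-1<M\leq xN$ and $n\leq t\leq N/3$, we get
  \begin{align}
    \label{eq:m}
    2m &\leq x+3 \leq h-2t-2
  \end{align}
  and $2mn\leq(x+3)N/3\leq xN-1<M$. We can therefore split $P$ into
  $n$ gadgets, one for each power of two in $p\bmod h$, and $M-2mn$
  plain blocks. By~\eqref{eq:m}, Lemma~\ref{lem:gadget} applies to
  every gadget. This defines the doubling schedule.

  \emph{Bands.} The plain blocks and the sets
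  $L_1,\ldots,L_m,Y_m,Z_1,\ldots,Z_m$ of all gadgets partition $P$
  into $M+n\leq 2mN$ pieces. We distribute them over \emph{bands}
  $B_1,\ldots,B_{2m}$ of at most $N$ pieces each. Band $B_{m+j}$ gets
  $L_j$ and $Z_j$ from every gadget, and $B_{2m}$ also gets every
  $Y_m$. This puts at most $3n\leq N$ pieces in a band. The plain
  blocks go to any remaining places.

  \emph{Remainders.} Let $D_k=B_{k+1}\cup\cdots\cup B_{2m}$, so that
  $D_{2m}$ is empty. We partition $D_k$ into pieces as follows. Each
  plain block in $D_k$ is a piece. For each gadget, there are two
  cases.
  \begin{itemize}
  \item If $1\leq k\leq m$, the whole gadget lies in $D_k$. We take
    $R_1,\ldots,R_{k-1}$, the pieces of $X_k$, and
    $L_{k+1},\ldots,L_m$. These partition the chain without $Y_0$ and
    $Y_m$. We add the pieces of the $k$th partition of
    $Y_0\cup Y_m\cup Z$. This makes at most $2m+t$ pieces, where the
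    bands have $2m+1$.
  \item If $k=m+j$ with $1\leq j<m$, the gadget meets $D_k$ in the
    chain interval $[jh,mh+w)$ and in $Z_{j+1},\ldots,Z_m$. We take
    $Y_j,R_{j+1},\ldots,R_m$ and $Z_{j+1},\ldots,Z_m$. The number of
    pieces is the same as in the bands.
  \end{itemize}
  Collect the pieces of $D_k$ into as few \emph{groups} of at most $N$
  pieces as possible. For $k>m$, there are at most $2m-k$ groups. For
  $k\leq m$, there are at most $2m-k+t/2$, because
  $\ceil{nt/N}\leq\ceil{t/3}\leq t/2$.

  \emph{Rectangles.} For $k=1,\ldots,2m$, take
  \begin{align*}
    B_k\times B_k, \qquad\text{and}\qquad B_k\times G,\quad G\times B_k
    \quad\text{for each group $G$ of $D_k$},
  \end{align*}
  leaving out empty rectangles. An element of $P\times P$ lies in
  exactly one of these, with $k$ the smaller of the band numbers of
  its two coordinates. Condition (P2) holds by construction. The
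  number of rectangles is at most
  \begin{align*}
    \sum_{k=1}^{2m}\bigl(1+2(2m-k)+t\bigr) &= 2m(2m+t)
    \leq (x+3)(h-t) \leq xh = p/N \quad ,
  \end{align*}
  where we used~\eqref{eq:m} and $xt\geq 6x>3h$. This is (P1).

  \emph{Supply.} The partition is symmetric, so it suffices to check
  (P3) for the first sides. A piece of $B_k$ occurs once in
  $B_k\times B_k$ and once for each group of $D_k$. In addition, a
  piece occurs once for every $D_i$ whose partition contains it. The
  numbers of occurrences are therefore at most the following.
  \begin{center}
    \begin{tabular}{llll}
      \toprule
      Piece & In a band & In the groups & Total \\
      \midrule
      plain block in $B_k$ & $1+2m-k+t/2$ & $k-1$ & $2m+t/2$ \\
      $L_j$ or $Z_j$ & $1+m-j$ & $j-1$ & $m$ \\
      $R_j$ & $0$ & $(m-j)+(j-1)$ & $m-1$ \\
      $Y_j$, $1\leq j<m$ & $0$ & $1$ & $1$ \\
      $Y_m$ & $1$ & $0$ & $1$ \\
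      \bottomrule
    \end{tabular}
  \end{center}
  The pieces of $X_k$ and those of the $k$th partition of
  $Y_0\cup Y_m\cup Z$ are counted separately and occur once, in $D_k$.
  A plain block supplies $h\geq 2m+t/2$ copies of itself, and
  Lemma~\ref{lem:gadget} provides everything else.
\end{proof}

It is essential here that processors act differently. If all
processors perform the same sequence of operations, as they do in the
two procedures on cycles, the numbers of inputs in their successive
partial results form an addition chain for $p$. Such a chain can have
at most $\ceil{\log_2 p}$ steps only if
$\popcount(p)\leq 2$~\cite[Section~4.6.3]{Knuth2}.

\section{Lower Bounds on Operator Applications}
\label{sec:lower}

Fix any $q$-round all-reduce algorithm. Every vector in it is a formal
sum of inputs with nonnegative integer multiplicities. By taking unit
vectors as inputs and integer addition as $\oplus$, we see that each
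input has multiplicity exactly one in each result. We refine the usual
argument that information can at most double in a round. When $g$ is
small, there is so little room that a processor can leave out only
early messages, and only from late ones.

Consider a processor $r$. Let $T_0=V_r$, and let $T_i$ be the vector
that it receives in round $i$, $1\leq i\leq q$. Let $O_k$ be the
vector that it sends in round $k+1$, $0\leq k<q$, and let $O_q$ be its
result. We treat the $T_i$ as independent symbols. Each vector at $r$
is then a formal sum of the $T_i$, and its \emph{support} is the set
of indices $i$ that occur in it. For $i\leq k$, let $c_r(k,i)$ be the
multiplicity of $T_i$ in $O_k$, taken to be $0$ if either vector does
not exist. Put $S_k=\{i\leq k : c_r(k,i)>0\}$.

\begin{lemma}
  \label{lem:support}
  Suppose that $g\geq 1$ and $e<\tau$. At every processor, the
  following hold.
  \begin{enumerate}
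  \item[(a)] If $i\leq k$ and $i\notin S_k$, then $i\leq e$ and
    $k\geq\tau$.
  \item[(b)] For each $k\geq\tau$, the set $S_k$ contains some
    $i\leq e$.
  \item[(c)] Each $i\leq e$ is in $S_k$ for some $k\geq\tau$.
  \end{enumerate}
  Moreover, some processor has $S_k\neq\{0,\ldots,k\}$ for some $k$.
\end{lemma}

\begin{proof}
  Extend the sender-to-receiver map of each round to a permutation of
  the processors. A \emph{route} is a starting processor together with
  a choice, in each round, to stay or to move along the permutation of
  that round. Exactly $2^q$ routes start at each processor, and
  exactly $2^q$ end there.

  A route splits into \emph{visits} $(r,i,k)$. In such a visit, the
  route moves to $r$ in round $i$ (or starts there, if $i=0$), stays
  in rounds $i+1,\ldots,k$, and moves in round $k+1$ (or ends, if
  $k=q$). The \emph{weight} of a route is the product of $c_r(k,i)$
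  over its visits. Substituting messages into each other shows that
  the multiplicity of $V_u$ in the result of processor $z$ is the
  total weight of the routes from $u$ to $z$. Exactly one of these
  routes therefore has nonzero weight. It follows that exactly
  $2^q-p=g$ routes of weight zero start at each processor, and exactly
  $g$ end there. Since $g\geq 1$, some $c_r(k,i)$ is zero, which is
  the last claim.

  Put $\alpha_0=1$ and $\alpha_i=2^{i-1}$ for $i\geq 1$. A visit
  $(r,i,k)$ can be reached in $\alpha_i$ ways and continued in
  $\alpha_{q-k}$ ways. Fixing $r$, $k$ and one continuation fixes the
  end of the route. Fixing $r$, $i$ and one way of arriving fixes its
  start. Hence
  \begin{align*}
    \sum_{i\leq k:\ i\notin S_k}\alpha_i &\leq g
    \quad\text{for each $k$}, &
    \sum_{k\geq i:\ i\notin S_k}\alpha_{q-k} &\leq g
    \quad\text{for each $i$}.
  \end{align*}
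  For $i>e$, we have $\alpha_i\geq 2^e>g$. Thus $i\notin S_k$ requires
  $i\leq e$ and $q-k\leq e$, which is (a). Parts (b) and (c) follow
  from $\alpha_0+\cdots+\alpha_e=2^e>g$.
\end{proof}

Some processor must thus first send out complete sums, and later form
a sum of the same messages with an early one left out. For this, it
has to add up the messages $T_{e+1},\ldots,T_\tau$ a second time.

\begin{proposition}
  \label{prop:lower}
  If $p$ is not a power of two and $2\tau>q$, then $a(p)\geq 2\tau$.
\end{proposition}

\begin{proof}
  The hypotheses say that $g\geq 1$ and $e<\tau$. Take a processor as
  in the last claim of Lemma~\ref{lem:support}. We identify each of
  its applications with the vector it produces. By (a) and (b), for
  $1\leq j\leq q$ the set $S_j$ has at least two elements, and its
  largest is $j$. Thus $O_1,\ldots,O_q$ are $q$ distinct applications.

  Let $k$ be smallest with $S_k\neq\{0,\ldots,k\}$, and take $i\leq k$
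  with $i\notin S_k$. By (a), $i\leq e$ and $k\geq\tau$. Call a vector
  \emph{late} if its support contains an index greater than $e$. Let
  $\mathcal{C}$ be the set of late applications on which $O_k$
  depends, including $O_k$ itself. The following distinct vectors all
  occur as operands of members of $\mathcal{C}$:
  \begin{itemize}
  \item the $|\mathcal{C}|-1$ members other than $O_k$;
  \item the $k-e$ vectors $T_{e+1},\ldots,T_k$, by (a);
  \item at least one vector that is not late, since by (b) there is a
    chain of operands from $O_k$ down to one of $T_0,\ldots,T_e$.
  \end{itemize}
  Each member has two operands, so
  $2|\mathcal{C}|\geq(|\mathcal{C}|-1)+(k-e)+1$, that is,
  $|\mathcal{C}|\geq k-e$.

  All members of $\mathcal{C}$ have support within $S_k$, and
  therefore no $O_j$ with $j\neq k$ is a member. Indeed, for $j\leq e$
  it is not late, for $e<j<k$ its support contains $i$, and for $j>k$
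  its support contains $j$. We have found at least $q+k-e-1=\tau+k-1$
  distinct applications. This proves the claim if $k>\tau$.

  If $k=\tau$, we need one more. By (c), there is a smallest $j>\tau$
  with $i\in S_j$. Then $i\notin S_{j-1}$, and by (a) the set $S_j$
  contains the three distinct indices $i$, $j-1$ and $j$. One of the
  two operands of $O_j$, say $U$, has at least two of them in its
  support. So $U$ is an application, and its support contains $i$ or
  $j$. Neither index is in $S_\tau$ or in $S_{j-1}$, so
  $U\notin\mathcal{C}$ and $U\neq O_{j-1}$. As an operand of $O_j$, it
  is not $O_j$. Its largest index is $j-1$ or $j$, so it is none of
  the other $O_1,\ldots,O_q$ either.
\end{proof}

The black-box assumption is needed. For an idempotent operator such as
the maximum, $q$ rounds of straight doubling on a cycle of length $p$
solve the problem with $q$ applications, since inputs may be counted
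twice.

For the remaining range of $g$, a simpler count shows that $q$
applications cannot be improved by much.

\begin{proposition}
  \label{prop:count}
  For every $p\geq 2$, it holds that $a(p)\geq q-g(q+1)/2^q>(q-1)/2$.
  In particular, $a(p)\geq q$ if $g<2^q/(q+1)$.
\end{proposition}

\begin{proof}
  Each result is computed by a binary expression tree with $p$ leaves,
  in which an application occurs at most once. Summing the number of
  leaves below each inner node gives the external path length of the
  tree, which is at least
  $p(q+1)-2^q=pq-g$~\cite[Section~5.3.1]{Knuth3}. An application
  performed when $k$ rounds have been completed involves at most $2^k$
  different inputs and can influence at most $2^{q-k}$ results. It
  thus contributes at most $2^q$ to the total over all $p$ trees. The
  average number of applications per processor is therefore at least
  $(pq-g)/2^q=q-g(q+1)/2^q$. The rest follows since $g<2^{q-1}$ and
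  $a(p)$ is an integer.
\end{proof}

\begin{corollary}
  \label{cor:exact}
  With $q=\ceil{\log_2 p}$ and $g=2^q-p$, the following hold.
  \begin{enumerate}
  \item If $1\leq g<\frac{1}{2}\sqrt{2^q}$, then $a(p)\geq 2\tau>q$.
  \item If $g=2^j$ with $0\leq j<q/2-1$, then $a(p)=2(q-j-1)$.
  \item If $\sqrt{6q^3 2^q}\leq g<2^q/(q+1)$, then $a(p)=q$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  In the first case, $e\leq\log_2 g+1<q/2$, and
  Proposition~\ref{prop:lower} applies. The second case is contained
  in the first and has $\tau=q-j-1$. Proposition~\ref{prop:lanes} with
  $\nu=j$ gives the matching upper bound. The third case combines
  Propositions~\ref{prop:main} and~\ref{prop:count}.
\end{proof}

Table~\ref{tab:counts} evaluates the bounds for some processor counts.
For $p=2^q-1$ with $q\geq 3$, the roughly halving algorithm is exactly
optimal. For $p=3\cdot 2^{18}-1$, its count is almost halved.

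\begin{table}
  \caption{Applications of $\oplus$ per processor in $q$-round
    all-reduce. The previous bound is $q+\popcount(p)-2$, or $q$ for a
    power of two. The last two columns give the best bounds on $a(p)$
    from this note; for $p=1021$, the previous upper bound remains the
    best.}
  \label{tab:counts}
  \begin{center}
    \begin{tabular}{rrrr|r|rr}
      \toprule
      $p$ & $q$ & $g$ & $\tau$ & Previous & Upper & Lower \\
      \midrule
      14 & 4 & 2 & 2 & 5 & 4 & 4 \\
      15 & 4 & 1 & 3 & 6 & 6 & 6 \\
      \midrule
      960 & 10 & 64 & 3 & 12 & 10 & 10 \\
      1000 & 10 & 24 & 5 & 14 & 12 & 10 \\
      1008 & 10 & 16 & 5 & 14 & 10 & 10 \\
      1016 & 10 & 8 & 6 & 15 & 12 & 12 \\
      1020 & 10 & 4 & 7 & 16 & 14 & 14 \\
      1021 & 10 & 3 & 8 & 17 & 17 & 16 \\
      1022 & 10 & 2 & 8 & 17 & 16 & 16 \\
      1023 & 10 & 1 & 9 & 18 & 18 & 18 \\
      1024 & 10 & 0 & 10 & 10 & 10 & 10 \\
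      \midrule
      786\,431 & 20 & 262\,145 & 1 & 37 & 20 & 15 \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\section{Summary}

We studied how often a black-box, associative and commutative operator
must be applied in a one-ported all-reduce with $q=\ceil{\log_2 p}$
rounds and one partial result per message. For almost all $p$, namely
whenever $2^q-p\geq\sqrt{6q^3 2^q}$, the popcount term of the known
algorithms can be removed, and $q$ applications per processor suffice.
When $1\leq 2^q-p<\frac{1}{2}\sqrt{2^q}$, some processor needs at
least twice as many applications as $p-1$ has leading ones. This is
more than $q$, and it is exact when the gap is a power of two.

We do not know whether the factor $q^{3/2}$ in the threshold can be
removed, or whether $a(p)=2\tau+o(q)$ for all positive gaps below the
threshold. For gaps that are a constant fraction of $2^q$, a factor of
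up to about two remains between our upper and lower bounds.

\end{document}
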